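# A Golden-Ratio Approximation of Constrained Sparsest Input Selection for Structural Controllability: an LP Rounding Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to choose input links from a prescribed set so that a structured system becomes structurally controllable. The natural linear programming (LP) relaxation is known to be exact when the inputs are grouped by source components. For arbitrary input configurations, the best guarantee we know of is a factor of 2. We give a deterministic polynomial-time rounding algorithm that needs no condition on the system or the input configuration beyond feasibility. It selects at most $\varphi=(1+\sqrt5)/2\approx1.618$ times the minimum number of links. The same ratio holds for the minimum cost problem when the cost of a link depends only on its input. Both bounds are relative to the LP, whose integrality gap in these cases is shown to lie between $3/2$ and $\varphi$. More generally, suppose the costs of the links of each input differ by a factor of at most $\rho$. Then the algorithm has ratio $2-1/(5\sqrt\rho)$, while the integrality gap is at least $2-3/\sqrt\rho$. An example illustrates the method.

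## I. Introduction

Deciding where inputs should act is a basic step in the design of a large control system. When only the zero pattern of the system is known, the usual requirement is structural controllability [1]–[3]. It consists of two graph conditions: a matching must cover all states, and every source strongly connected component (SCC) must receive an input link.

Each condition alone is easy to meet at minimum cost. The difficulty is to make the same links serve both. This can be done optimally in polynomial time for dedicated inputs [4]–[6]. Zhang, Xia and Zhan [7] formulated the general problem as an integer program. They proved that its constraint matrix is totally unimodular if no input that can actuate a source SCC can also actuate a state outside that SCC. Under this condition the LP relaxation is exact.

Much less is known when inputs are shared between components. Dey, Balachandran and Chatterjee [8, Theorem 4.15] obtained a 2-approximation by meeting the two conditions separately. Zhang and Zhou [9] obtained the same factor for a more general link insertion problem. To our knowledge, no ratio below 2 has been published, even for unit costs. The problem of selecting whole inputs, studied by LP methods in [10], is different, because there an input is paid for once however many links it uses.

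In this paper we ask how much the LP of [7] achieves on *all* systems. Our contributions are as follows.

1. We round the LP within the factor $\varphi\approx1.618$ for the sparsest selection problem. The same holds for all costs that are equal on the links of each input (Theorem 2).
2. If the costs at each input differ by a factor of at most $\rho$, we show that the worst-case integrality gap is $2-\Theta(\rho^{-1/2})$, with an algorithmic upper bound (Theorems 3 and 4).

For unit costs we prove the lower bound $3/2$ on the gap. We do not determine its exact value in $[3/2,\varphi]$.

The underlying task is to find, in an edge-colored bipartite graph, a matching that covers one side and meets many colors. Rounding theorems for three-dimensional matching [11] and three-matroid intersection [12] give large matchings with distinct colors. However, such a matching need not extend to one that covers a side, and controllability allows no uncovered state. Our algorithm keeps every matching constraint throughout.

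The algorithm belongs to the family of iterative relaxation methods [13]. Its counting step is of the kind used in [12], [13], and its use of a concave potential follows pipage rounding [14]. The new ingredient is a potential that pays for removing the inputs, one at a time, from the constraints of the source SCCs.

Section II states the problems and Section III recalls the LP. Section IV gives the algorithm and its guarantees, and Section V gives the lower bounds. Section VI contains an example, and Section VII concludes.

**Notations.** For a vector $y$ indexed by edges and an edge set $S$, let $y(S)=\sum_{e\in S}y_e$. The set of edges at a vertex $v$ is $\delta(v)$. We write $\kappa=\varphi-1\approx0.618$, so that $1-\kappa^2=\kappa$.

## II. Problem formulations

Consider the system $\dot x=\tilde Ax+\tilde Bu$ with zero patterns $A\in\{0,*\}^{n\times n}$ and $B\in\{0,*\}^{n\times m}$. The pair $(A,B)$ is *structurally controllable* if some realization of it is controllable.

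Each $*$ entry of $B$ is an available *link* $e$, with a rational cost $w_e\ge0$. Let $\mathcal K(B)$ be the set of patterns obtained from $B$ by deleting links. Let $\|B'\|_0$ and $\|B'\|_w$ be the number and the total cost of the links of $B'$. We consider

$$\min_{B'\in\mathcal K(B)}\|B'\|_0\quad\text{s.t. }(A,B')\text{ is structurally controllable},\tag{$\mathcal P_1$}$$

$$\min_{B'\in\mathcal K(B)}\|B'\|_w\quad\text{s.t. }(A,B')\text{ is structurally controllable}.\tag{$\mathcal P_2$}$$

Problem $\mathcal P_1$ is the case $w\equiv1$ of $\mathcal P_2$. We denote the optimal value by $J^\star$. The only standing assumption is feasibility.

**Assumption 1.** $(A,B)$ is structurally controllable.

**Definition 1.** For a rational $\rho\ge1$, the costs have *spread at most $\rho$* if $w_e\le\rho w_f$ whenever the links $e$ and $f$ leave the same input.

Links of different inputs are never compared. Thus spread 1 allows every input to have its own arbitrary price per link.

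## III. Preliminaries

The state digraph has an edge $x_j\to x_i$ when $A_{ij}=*$. An SCC of this digraph is a *source* if no edge enters it from another SCC. Number the sources $1,\dots,r$.

The bipartite graph $\mathcal B(A,B)$ has sides $X_L=\{x_1^L,\dots,x_n^L\}$ and $X_R\cup U$, where $X_R=\{x_1^R,\dots,x_n^R\}$ and $U=\{u_1,\dots,u_m\}$. Its edge set $E$ consists of the *state edges* $(x_j^R,x_i^L)$ with $A_{ij}=*$ and the *links* $(u_j,x_i^L)$ with $B_{ij}=*$. Let $E_{UX}$ be the set of links, and let $E_i$ be the set of links that end in source $i$. The sets $E_1,\dots,E_r$ are disjoint.

**Theorem 1** ([1], [2])**.** A set $S\subseteq E_{UX}$ makes the system structurally controllable if and only if $S$ meets every $E_i$ and some matching formed from $S$ and the state edges covers $X_L$.

We call such a set $S$ *feasible*. Define

$$Y=\{y\in\mathbb R^E_{\ge0}:\ y(\delta(v))=1\ \ (v\in X_L),\quad y(\delta(v))\le1\ \ (v\in X_R\cup U)\}.$$

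The extreme points of $Y$ are the incidence vectors of the matchings that cover $X_L$ [15]. Put $w(y)=\sum_{e\in E_{UX}}w_ey_e$ and $w_i^{\min}=\min_{e\in E_i}w_e$. The relaxation of [7] is

$$\begin{aligned}\min\quad&J(y,z)=w(y)+\sum_{i=1}^r w_i^{\min}(1-z_i)\\ \text{s.t.}\quad&y\in Y,\qquad 0\le z_i\le1,\quad z_i\le y(E_i)\quad(i=1,\dots,r).\end{aligned}\tag{LP}$$

Let $J^{\rm LP}$ be its optimal value.

**Lemma 1** ([7])**.** We have $J^{\rm LP}\le J^\star$. Moreover, every integral $y\in Y$ yields a feasible set $S(y)$ of cost
$$w(y)+\sum_{i:\,y(E_i)=0}w_i^{\min}.$$

*Proof.* Given a feasible $S$, let $y$ be any matching as in Theorem 1, and put $z_i=\min\{1,y(E_i)\}$. If $z_i=0$, then $S$ contains a link of $E_i$ outside the matching. Hence $S$ costs at least $J(y,z)$.

For the second claim, take the links of $y$ and add a cheapest link from each $E_i$ that $y$ misses. ∎

## IV. Rounding the LP relaxation

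One could write a fractional $y$ as a convex combination of matchings and draw one of them at random. This preserves $w(y)$ on average. However, the links of a source may all appear together in a few matchings, so a source with $y(E_i)=1$ may almost never be hit. The algorithm below limits this concentration as long as it can, and pays for it one input at a time.

### A. The algorithm

Fix a feasible solution $(y^0,z^0)$ of (LP). Put $a_i=z_i^0/y^0(E_i)\in[0,1]$, with $a_i=0$ if $y^0(E_i)=0$. The algorithm has two parameters: a number $\beta\in(0,1)$, and a list $T$ of one or two *thresholds* in $(0,1)$.

The algorithm maintains a set $W\subseteq U$ of *active* inputs. Let $E(W)$ be the set of their links. For each source $i$ define

$$F_i(y)=a_i\,y(E_i\cap E(W)),\qquad h_i(y)=\max\{y_e:e\in E_i\setminus E(W)\},$$

where an empty maximum is 0. For a threshold $\theta$ let

$$G_i^\theta(y)=\max\{F_i(y),\ h_i(y)+(1-\theta)F_i(y)\},$$

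and let $G_i$ be the average of $G_i^\theta$ over $\theta\in T$.

The function $G_i$ estimates the extent to which source $i$ is served. When $W=U$ and $y=y^0$, it equals $z_i^0$. When $W=\emptyset$ and $y$ is integral, it indicates whether $y$ meets $E_i$. Define the polytope and the potential

$$Q_W=\{y\in Y:\ F_i(y)\le1,\ i=1,\dots,r\},$$

$$\Psi_W(y)=w(y)+\sum_{i=1}^r w_i^{\min}\bigl(1-G_i(y)\bigr)+\beta\sum_{e\in E(W)}w_ey_e.$$

We call the constraints $F_i\le1$ the *caps*. The last sum in $\Psi_W$ is a reserve, which is spent as inputs leave $W$.

**Definition 2.** An input $u$ is *releasable* at $y$ if one of the following holds:

- (R0) $u$ has no link of positive value.
- (R1) $u$ has exactly one such link, and its value is at least $1/2$.
- (R2) $u$ has exactly two such links, and their values sum to 1.

**Algorithm 1.** Start with $W=U$ and $y=y^0$.

1. In every maximum occurring in $\Psi_W$, including those defining the $h_i$, keep one term that attains it at the current $y$. This gives an affine function $\Lambda$.
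2. Replace $y$ by an extreme point of $Q_W$ that minimizes $\Lambda$.
3. If $W=\emptyset$, return $S(y)$. Otherwise remove from $W$ an input that is releasable at $y$, and go to step 1.

The analysis rests on two propositions, which are proved in Section IV-C. The first shows that step 3 can always be carried out.

**Proposition 1.** If $W\ne\emptyset$ and $y$ is an extreme point of $Q_W$, then some $u\in W$ is releasable at $y$.

The second bounds the price of a removal. For $x\in[0,1]$ let

$$\ell_\theta(x)=\max\bigl\{(1-\theta)x,\ \min\{x,\ \theta(1-x)\}\bigr\},$$

and let $\ell$ be the average of $\ell_\theta$ over $\theta\in T$.

**Proposition 2.** If $y\in Q_W$ and $u\in W$, then $y\in Q_{W\setminus\{u\}}$ and

$$\Psi_{W\setminus\{u\}}(y)-\Psi_W(y)\le\sum_{e\in\delta(u)}w_e\bigl(\ell(y_e)-\beta y_e\bigr).\tag{1}$$

### B. Approximation guarantees

Call $(T,\beta)$ *admissible* for the given costs if the right side of (1) is at most 0 whenever $u$ is releasable at $y$. Since $\ell(0)=0$, only (R1) and (R2) need to be checked.

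**Lemma 2.** If $(T,\beta)$ is admissible, Algorithm 1 returns a feasible set of cost at most

$$J(y^0,z^0)+\beta w(y^0)\le(1+\beta)J(y^0,z^0).\tag{2}$$

For rational data it runs in polynomial time.

*Proof.* Initially $F_i(y^0)=z_i^0\le1$ and $h_i=0$. So $y^0\in Q_U$, and $\Psi_U(y^0)$ equals the left side of (2).

Replacing a maximum by one of its terms cannot increase any $G_i$. Thus $\Lambda\ge\Psi_W$ on $Q_W$, with equality at the current point. Hence step 2 does not increase the potential. Step 3 is possible by Proposition 1. By Proposition 2 and admissibility, it keeps $y\in Q_W$ and does not increase the potential.

After $m$ removals we have $W=\emptyset$ and $Q_W=Y$, so the last extreme point is integral. At this point $F_i=0$ and $G_i=h_i=\min\{1,y(E_i)\}$. By Lemma 1, $\Psi_\emptyset(y)$ is the cost of $S(y)$. The inequality in (2) holds because $w(y^0)\le J(y^0,z^0)$.

The algorithm solves $m+1$ LPs. Their coefficients are formed from $w$, the $a_i$, $T$ and $\beta$; the current point only selects terms. So all the LPs have polynomial size, and optimal extreme points can be found in polynomial time [15]. ∎

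**Theorem 2.** Under Assumption 1, if the costs have spread 1, a feasible set of cost at most $\varphi J^{\rm LP}$ can be found in deterministic polynomial time. In particular, $\mathcal P_1$ has a $\varphi$-approximation algorithm for all structurally controllable $(A,B)$.

*Proof.* Let $\theta\in[\kappa,1)$, and take $T=(\theta)$ and $\beta=\theta$. We show that this choice is admissible. All links of an input have the same cost, so the costs factor out of (1).

In case (R1), let the value be $p\ge1/2$. Since $1-\theta\le\theta$ and $1-p\le p$,
$$\ell_\theta(p)\le\max\{(1-\theta)p,\ \theta(1-p)\}\le\theta p.$$

In case (R2), let the values be $x\le1/2$ and $1-x$. We must show $\ell_\theta(x)+\ell_\theta(1-x)\le\theta$. Since $(1-\theta)x\le\theta(1-x)$, we have
$$\ell_\theta(x)=\min\{x,\ \theta(1-x)\},\qquad \ell_\theta(1-x)\le\max\{(1-\theta)(1-x),\ \theta x\}.$$
If $x\ge1-\theta$, the last maximum is $\theta x$, and the sum is at most $\theta(1-x)+\theta x=\theta$. If $x<1-\theta$, the sum is at most
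$$x+(1-\theta)(1-x)=1-\theta(1-x)\le1-\theta^2\le\theta,$$
where the last step uses $\theta\ge\kappa$. This proves admissibility.

Starting from an optimal solution of (LP), Lemma 2 now gives cost at most $(1+\theta)J^{\rm LP}$. For $\theta=\kappa$ this is the claimed bound. It remains to obtain the same bound with a rational threshold.

If $J^{\rm LP}=0$, any rational $\theta\in[\kappa,1)$ works. Otherwise scale the costs to integers, and write $J^{\rm LP}=b/b'$ with positive integers of polynomial bit length. Choose a rational $\theta\in[\kappa,\kappa+1/(4b^2)]$ of polynomial bit length. The ratio $R$ of the returned cost to $J^{\rm LP}$ is a multiple of $1/b$, and $R\le1+\theta<2$. If $R>\varphi$, then
$$\frac1{b^2}\le R^2-R-1=(R-\varphi)(R+\kappa)<\frac3{4b^2},$$
a contradiction. ∎

For $\mathcal P_1$ the error can also be bounded additively. Let $d$ be the number of vertices of $X_L$ left uncovered by a maximum matching of the state edges. This is the number of unmatched nodes in the sense of [3], and $d\le J^\star$.

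**Corollary 1.** Under Assumption 1, a feasible solution of $\mathcal P_1$ with at most $J^\star+\kappa d$ links can be found in deterministic polynomial time.

*Proof.* Take an optimal set and a matching $M$ for it as in Theorem 1. Extend the state edges of $M$, by augmenting paths, to a maximum matching $M'$ of the state edges. Covered vertices stay covered. So the $d$ vertices of $X_L$ missed by $M'$ are covered by links of $M$. Adding these $d$ links to $M'$ gives another matching as in Theorem 1.

By the proof of Lemma 1, (LP) with the extra constraint $y(E_{UX})=d$ therefore has value at most $J^\star$. Start Algorithm 1 at an optimum of this LP, with $T=(\theta)$ and $\beta=\theta$. By (2), it returns $N\le J^\star+\theta d$ links. If $d>0$, the last paragraph of the preceding proof, with $b=d$ and $R=1+(N-J^\star)/d$, replaces $\theta$ by $\kappa$. ∎

With unequal costs, an input may have an expensive link of small value and a cheap link of large value. Two thresholds handle this case.

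**Theorem 3.** Under Assumption 1, if the costs have spread at most $\rho$, a feasible set of cost at most
$$\Bigl(2-\frac1{5\sqrt\rho}\Bigr)J^{\rm LP}$$
can be found in deterministic polynomial time.

*Proof.* Choose a rational $s$ with $\sqrt\rho\le s\le\frac54\sqrt\rho$. Put $\theta=1/(2s)\le1/2$, $T=(\theta,1/2)$ and $\beta=1-\theta/2$.

For every threshold $\eta$ we have $\ell_\eta(x)\le x$, and $\ell_\eta(x)=(1-\eta)x$ when $x\ge\eta$. Therefore

$$\ell(x)-\beta x\le\begin{cases}\theta x/2,&0\le x<\theta,\\ 0,&\theta\le x<1/2,\\ -x/4,&1/2\le x\le1.\end{cases}$$

So the right side of (1) can have a positive term only in case (R2), with a link $e$ of value below $\theta$. The other link $f$ then has value at least $1/2$, and the right side is at most
$$\frac{w_e\theta^2}2-\frac{w_f}8\le w_f\Bigl(\frac\rho{8s^2}-\frac18\Bigr)\le0.$$
Thus $(T,\beta)$ is admissible. Lemma 2, applied to an optimal solution of (LP), gives the ratio $1+\beta=2-1/(4s)\le2-1/(5\sqrt\rho)$. ∎

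**Remark 1.** By duality, these results also hold for selecting output links for structural observability. The spread is then measured over the links of each output.

### C. Proofs of the propositions

**Proof of Proposition 1.** Suppose that no active input is releasable. Then no link in $E(W)$ has value 1, and every active input has a link of positive value.

Call an edge *fractional* if $0<y_e<1$. Let $L$ be the set of fractional links and $Z$ the set of fractional state edges. Then $L\ne\emptyset$. Call a vertex $v$ *saturated* if $y(\delta(v))=1$. A vertex on a fractional edge lies on no edge of value 1.

Form the matrix whose columns are indexed by $L\cup Z$ and whose rows are the tight constraints: the degree constraints of the saturated vertices, and the tight caps. This matrix has rank $|L|+|Z|$. Otherwise $y$ could be moved slightly in both directions along a kernel vector, and would not be extreme. We bound the rank of three groups of rows.

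*State rows.* Consider the graph with edge set $Z$ whose vertices are those of $X_L\cup X_R$ that lie on an edge of $L\cup Z$. Call a connected component $D$ of this graph *closed* if all its vertices are saturated and some link of $L$ ends in it. If $D$ has $\nu$ vertices, it contains at least $\nu-1$ edges of $Z$. There are three cases.

- $D$ has an unsaturated vertex. Then it contributes at most $\nu-1$ rows.
- All vertices of $D$ are saturated, and no link of $L$ ends in $D$. Then the rows of $D\cap X_L$ and the rows of $D\cap X_R$ have the same sum. So the rows of $D$ have rank at most $\nu-1$.
- $D$ is closed. Then its rows have rank at most $\nu$. The links of $L$ that end in $D$ have total value $|D\cap X_L|-|D\cap X_R|$, which is therefore a positive integer.

Let $c$ be the number of closed components. The state rows have rank at most $|Z|+c$. Moreover $c\le y(L)$, and equality requires every link of $L$ to end in a closed component.

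*Cap rows.* If cap $i$ is tight, then $y(E_i\cap E(W))=1/a_i\ge1$, and all this value lies on $L$. The sets $E_i$ are disjoint, so at most $y(L\cap E(W))$ caps are tight.

*Input rows.* Let $U'$ be the set of inputs with a fractional link. For $u\in U'$, let $d_u$ be the number of these links and $\mu_u$ their total value. Let $t_u=1$ if $u$ is saturated and $t_u=0$ otherwise. There are $\sum_{u\in U'}t_u$ nonzero input rows.

Adding the three bounds and cancelling $|Z|$ gives

$$|L|\le c+y(L\cap E(W))+\sum_{u\in U'}t_u\le y(L)+y(L\cap E(W))+\sum_{u\in U'}t_u.\tag{3}$$

Hence $\sum_{u\in U'}\sigma_u\le0$, where

$$\sigma_u=\begin{cases}d_u-t_u-2\mu_u,&u\in W,\\ d_u-t_u-\mu_u,&u\notin W.\end{cases}$$

Suppose $u\in U'$ is saturated. Then $\mu_u=1$ and $d_u\ge2$. If $u\in W$, then $d_u\ge3$, because (R2) fails. So $\sigma_u\ge0$.

Suppose $u\in U'$ is unsaturated. Then $t_u=0$ and $\mu_u<1$. This gives $\sigma_u>0$ if $u\notin W$ or $d_u\ge2$. If $u\in W$ and $d_u=1$, then $\mu_u<1/2$, because (R1) fails. So again $\sigma_u>0$.

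It follows that every input in $U'$ is saturated and that equality holds throughout (3). In particular, every link of $L$ ends in a closed component.

Now the input rows sum to the incidence vector of $L$. The same nonzero vector is obtained by adding the $X_L$ rows and subtracting the $X_R$ rows of all closed components. So the spans of the input rows and the state rows intersect nontrivially. The total rank is then smaller than the sum of the three bounds, and the first inequality in (3) is strict. This is a contradiction. ∎

**Proof of Proposition 2.** Remove the links of $u$ from the set of active links one at a time, updating $F_i$ and $h_i$ accordingly. No $F_i$ increases, so the caps hold throughout.

Consider the removal of a link $e\in E_i$ of value $x$. Let $F,h,G$ be the values of $F_i,h_i,G_i^\theta$ before the removal, and $F',h',G'$ their values after it. Then
$$F\le1,\qquad F'=F-a_ix\ge F-x,\qquad h'=\max\{h,x\}.$$

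If $G=h+(1-\theta)F$, then
$$G'\ge h+(1-\theta)F'\ge G-(1-\theta)x.$$

If $G=F$, then $G'\ge F'\ge G-x$, and also
$$G'\ge x+(1-\theta)(F-x)=F-\theta(F-x)\ge G-\theta(1-x).$$
The last inequality is where the cap is used.

In both cases $G-G'\le\ell_\theta(x)$. Averaging over $T$, the second term of $\Psi$ grows by at most $w_i^{\min}\ell(x)\le w_e\ell(x)$. The reserve falls by $\beta w_ex$.

A link in none of the sets $E_i$ changes only the reserve. Since $\ell\ge0$, the same bound holds for it. Summing over $\delta(u)$ gives (1). ∎

## V. Integrality gaps

We first show that edge-colored bipartite graphs can be realized as structured systems.

Let $H$ be a bipartite graph with sides $V_1,V_2$ of equal size that has a perfect matching. Some of its edges are colored, with nonempty color classes $1,\dots,r$. Colored edges may be parallel. Assume that every vertex of $V_2$ lies on a colored edge. Define a system $\Sigma(H)$ as follows.

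- The inputs are the vertices of $V_1$. There is a state $t_v$ for each $v\in V_2$, and a state $x_e$ for each colored edge $e$.
- Order each color class cyclically, and let $e^-$ be the predecessor of $e$. For each colored edge $e=(u,v)$, add the link $u\to x_e$ and the state edges $x_{e^-}\to x_e$ and $x_{e^-}\to t_v$.
- For each uncolored edge $(u,v)$, add the link $u\to t_v$.

We identify the links with the edges of $H$. The sources are the $r$ cycles, and $E_i$ is color class $i$.

**Lemma 3.** In $\Sigma(H)$, the links of every integral $y\in Y$ form a perfect matching of $H$. Every fractional perfect matching of $H$ extends to a point of $Y$, which is integral if the matching is. Consequently, a link set is feasible if and only if it contains a perfect matching of $H$ and meets every color.

*Proof.* Let $y\in Y$ be integral. Each $t_v^L$ is matched either by an uncolored link at $v$, or to $x_{e^-}^R$ for a colored edge $e$ at $v$. In the second case $x_e^L$ must be matched by the link $e$, which is its only other edge. So the links of $y$ cover $V_2$. They leave distinct inputs, and hence form a perfect matching.

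Conversely, let $(y_e)$ be a fractional perfect matching. For each colored $e=(u,v)$, give $(x_{e^-}^R,x_e^L)$ the value $1-y_e$ and $(x_{e^-}^R,t_v^L)$ the value $y_e$. The result lies in $Y$. The last claim follows from Theorem 1. ∎

Let $\Gamma(\rho)$ be the supremum of $J^\star/J^{\rm LP}$ over all instances that satisfy Assumption 1, have spread at most $\rho$, and have $J^{\rm LP}>0$.

**Theorem 4.** We have $3/2\le\Gamma(1)\le\varphi$, and the ratio $3/2$ is reached with unit costs. For every $\rho\ge1$,
$$2-\frac3{\sqrt\rho}\le\Gamma(\rho)\le2-\frac1{5\sqrt\rho}.$$

*Proof.* The upper bounds are Theorems 2 and 3.

For unit costs, let $H$ be a 4-cycle whose two perfect matchings are the two color classes. Giving every edge the value $1/2$ shows $J^{\rm LP}\le2$. By Lemma 3, $J^\star=3$.

For general $\rho$, put $p=\lceil\sqrt\rho\,\rceil$. Join a vertex of $V_1$ to a vertex of $V_2$ by $p+1$ internally disjoint paths, each with $2p+1$ edges. On path $j$, the $p+1$ odd-numbered edges get color $j$ and cost $\rho$. The $p$ even-numbered edges are uncolored and cost 1.

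A perfect matching consists of the odd edges of one path and the even edges of all the others. So there are $p+1$ perfect matchings. Each has cost $c_0=(p+1)\rho+p^2$ and meets exactly one color. Their average gives every color total value 1, so $J^{\rm LP}\le c_0$. By Lemma 3, $J^\star=c_0+p\rho$. Hence
$$\frac{J^\star}{J^{\rm LP}}\ge1+\frac1{1+1/p+p/\rho}\ge2-\frac1p-\frac p\rho\ge2-\frac3{\sqrt\rho}.\qquad∎$$

**Remark 2.** In the last construction, the cost of a link depends only on the state it actuates, as in the cost model of [6]. So the two ends of a link behave differently. Costs determined by the input give a gap of at most $\varphi$, whereas costs determined by the state give gaps arbitrarily close to 2.

**Remark 3.** Lemma 3 also explains why we approximate. Take an instance of three-dimensional matching [16] on three sets of size $q$, and regard each triple as an edge colored by its third coordinate. If some element is in no triple, or $H$ has no perfect matching, the answer is negative. Otherwise $q$ links suffice for $\Sigma(H)$ exactly when the answer is positive. Hence $\mathcal P_1$ is NP-hard.

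The rounding also has a purely combinatorial consequence.

**Corollary 2.** Let $H$ be a bipartite graph with $q$ vertices on each side and all edges colored. Suppose some fractional perfect matching gives every color total value at most 1. Then $H$ has a perfect matching with at least $(1-\kappa)q\approx0.382q$ distinct colors.

*Proof.* Use unit costs on $\Sigma(H)$. Extend the fractional matching to $y^0\in Y$, and put $z_i^0=y^0(E_i)$. Then $w(y^0)=q$ and $J(y^0,z^0)=r$. Run Algorithm 1 with $T=(\kappa)$ and $\beta=\kappa$. By Lemma 3, the links of the final $y$ form a perfect matching of $H$. If it has $k$ colors, then (2) gives $q+(r-k)\le r+\kappa q$. ∎

## VI. Illustrative example

Consider the system obtained from the 4-cycle. It has states $x_1,\dots,x_4,t_1,t_2$ and state edges
$$x_1\leftrightarrow x_2,\quad x_3\leftrightarrow x_4,\quad x_2\to t_1,\quad x_3\to t_1,\quad x_1\to t_2,\quad x_4\to t_2.$$
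Input $u_1$ may actuate $x_1$ and $x_3$, and input $u_2$ may actuate $x_2$ and $x_4$. All costs are 1. Both inputs are shared by the sources $\{x_1,x_2\}$ and $\{x_3,x_4\}$, so the condition of [7] fails.

The polytope $Y$ is a segment. The two links into the first source have a common value $\tau$, and the other two have value $1-\tau$. The LP optimum is $J^{\rm LP}=2$, attained at $\tau=1/2$.

Run Algorithm 1 with $T=(\kappa)$ and $\beta=\kappa$. At first the caps force $\tau=1/2$, and the potential is $2+2\kappa\approx3.236$. Input $u_1$ is released by (R2). Then $G_1=(2-\kappa)\tau$ and $G_2=(2-\kappa)(1-\tau)$, so the potential is still $2+2\kappa$. The caps now allow every $\tau\in[0,1]$, and step 2 moves to an endpoint. Input $u_2$ is released by (R1), and the potential falls to 3. The algorithm returns three links, which is optimal.

For comparison with [8], let $H$ be a cycle with $2q$ unit-cost edges. Give one of its perfect matchings $q$ distinct colors, and leave the other uncolored. Both have minimum cost. A method that treats the two conditions separately may choose the uncolored matching, and it then uses $2q$ links. The optimum is $q$, so the factor 2 of that method cannot be improved by a sharper analysis.

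## VII. Conclusions

The LP of [7] remains useful without total unimodularity. For every feasible instance it can be rounded within the golden ratio for the sparsest selection problem, and also for costs that depend only on the input. For costs of spread at most $\rho$, its worst-case gap is $2-\Theta(\rho^{-1/2})$.

Two questions remain open. The first is the exact gap for unit costs, which lies in $[3/2,\varphi]$. The second is how well a cost can be minimized under a bound on the number of links, which is the third problem of [7] and is not covered by our rounding.
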